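# IRON: Learnable Instruments Characterize Batch Reinforcement Learning under Singularity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the distribution induced by a target policy is singular to the batch data, guarantees in reinforcement learning (RL) rest on a model for the $Q$-function and a further assumption on the dynamics, such as Bellman completeness. We determine which further assumptions work. The $Q$-function lies in a ball of any reproducing kernel Hilbert space with a bounded kernel. The data distribution and the transition kernel range over any set, with no convexity, smoothness or coverage condition.

If the transition kernels share a noise component, then policy evaluation is possible if and only if reward-free transitions suffice to learn, for each relevant function separately, an instrument weakly correlated with its Bellman residual. When this task needs $n$ samples, evaluation needs between order $n$ and order $n^{3/2}$ samples. The exponent $3/2$ is optimal, and for the Gaussian kernel the gap is polylogarithmic. Consequently, any estimator that works under such an assumption can be converted into a confidence interval that stays valid when the assumption is false, and into a policy learner that needs the assumption for the comparator policy only.

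## 1 Introduction

Batch RL evaluates and optimizes policies from previously collected transitions. Chen, Qi and Wan (2023) drew attention to *singularity*: a target policy may visit states or choose actions to which the data assign probability zero. Their algorithm, STEEL, handles the absolutely continuous part of the target distribution with a class of weights. It handles the singular part by extrapolating in a reproducing kernel Hilbert space (RKHS), and for this it assumes Bellman completeness in a smooth class. They describe this as a trade-off between coverage and modeling.

This leaves a basic question. **Beyond a model for the $Q$-function, what must be known in order to learn?** Several unrelated conditions are sufficient, and several counterexamples show that something is needed. To our knowledge, no published criterion decides the question for a general assumption on the dynamics.

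We give such a criterion. Fix a function $f$, regarded as a possible error in the $Q$-function. An *instrument* for $f$ is a function of the state and action that is correlated with the Bellman residual of $f$. Let $\mathsf I(\epsilon)$ be the least $n$ such that, for each $f$ that changes the policy value by $\epsilon$, an instrument with correlation $n^{-1/2}$ can be learned from $n$ reward-free transitions. Each of these tasks is a scalar regression problem. Let $\mathsf N(\eta)$ be the sample complexity of off-policy evaluation (OPE) to accuracy $\eta$. Our main result is

$$
\mathsf I(C\eta)\ \lesssim\ \mathsf N(\eta)\ \lesssim\ \mathsf I(c\eta)^{3/2}. \tag{1}
$$

The constants do not depend on the kernel, the dimension, the policy or the discount factor. The upper bound holds for every set of dynamics. The lower bound holds whenever the transition kernels have a common component, and this condition cannot be dropped.

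The result has four parts.

1. *Sufficiency.* An algorithm that we call IRON (InstRument-based Offline learNing) calls an instrument learner only $O(\sqrt n)$ times. It yields confidence intervals and a single-policy regret bound (Theorem 1).
2. *Necessity.* An explicit transformation turns any value estimator, however nonlinear, into an instrument learner that uses no rewards (Theorem 2).
3. *Optimality.* The exponent $3/2$ cannot be lowered (Theorem 3).
4. *Geometry.* When each transition carries bounded information, $\mathsf I$ is polynomially equivalent to a quantity defined by covering numbers (Theorem 4).

Section 2 fixes the setting and Section 3 gives an example. Section 4 describes the algorithm, Section 5 states the results, and Section 6 concludes. The appendices discuss earlier work and contain the proofs.

## 2 Preliminaries and Notations

Let $\mathcal S$ and $\mathcal A$ be standard Borel spaces and put $\mathcal Z=\mathcal S\times\mathcal A$. Fix a discount factor $\gamma\in[0,1)$ and a known initial distribution $\nu$. For a stationary policy $\pi$, possibly deterministic, write $f_\pi(s)=\int f(s,a)\,\pi(da\mid s)$. The function $Q^\pi$ is the unique bounded solution of

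$$
Q(z)=\mathbb E[R+\gamma Q_\pi(S')\mid Z=z],
$$

and the policy value is $J(\pi)=\int (Q^\pi)_\pi\,d\nu$. We omit the normalizing factor $1-\gamma$.

**Assumption 1.** The data are independent copies of $(Z,R,S')$, where $Z\sim\mu$, $S'\sim P(\cdot\mid Z)$ and $|R|\le R_{\max}$. The reward may be random and may depend on $S'$.

Let $\mathcal H$ be a separable RKHS on $\mathcal Z$ whose kernel $k$ is measurable and satisfies $k(z,z)\le1$. Norms and inner products without a subscript refer to $\mathcal H$. The subscript $\mu$ refers to $L^2(\mu)$.

**Assumption 2.** For each policy under consideration, $Q^\pi\in\mathcal H$ and $\|Q^\pi\|\le B$.

Put $\phi(z)=k(z,\cdot)$ and define

$$
b=\int\phi_\pi\,d\nu,\qquad \psi=\phi(Z)-\gamma\phi_\pi(S').
$$

Then $J(\pi)=\langle Q^\pi,b\rangle$ and $\|\psi\|\le2$. For $f\in\mathcal H$, its temporal difference and its reward-free Bellman residual are

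$$
D_f(z,s')=f(z)-\gamma f_\pi(s'),\qquad g_f(z)=\int D_f(z,s')\,P(ds'\mid z).
$$

Both are bounded by $2\|f\|$. The first is observed, while the second depends on the unknown $P$.

A *model* $\mathcal P$ is any set of pairs $(\mu,P)$. It represents whatever is assumed about coverage and dynamics. An *instance* of $\mathcal P$ is such a pair together with a reward law satisfying Assumptions 1 and 2. We let $\mathsf N(\eta)$ be the least $N\ge1$ for which some estimator based on $N$ transitions satisfies $|\widehat J-J(\pi)|\le\eta$ with probability at least $2/3$ on every instance.

The least element of an empty set is $\infty$. From now on, $C$ denotes a universal constant that may change between occurrences.

## 3 An Illustrative Example: A Fully Singular Target

Take one action, $\gamma>0$, and the states $[0,1]\cup\{+,-\}$. Use the scalar feature $\phi=0$ on $[0,1]$ and $\phi(\pm)=\pm1$. The data distribution $\mu$ is uniform on $[0,1]$.

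From $z\in[0,1]$ the process moves to $\pm$ with probability $(1\pm\chi(z))/2$. From $+$ or $-$ it moves to a uniformly random sign. It starts at $+$, so it never visits the support of the data.

If $Q^\pi=\theta\phi$, then $J(\pi)=\theta$ and the mean reward at $z\in[0,1]$ is $-\gamma\theta\chi(z)$. Consider three models, each with $|\chi|\le1/2$.

- *$\chi$ is 1-Lipschitz and $\|\chi\|_\mu\ge1/10$.* One can estimate $\chi$ and then regress the reward on the estimate.
- *$\int\chi\,d\mu\ge1/10$.* Now $\chi$ cannot be estimated uniformly over the model. Still, $\theta=-\mathbb E R/(\gamma\,\mathbb E\phi(S'))$ can be estimated at the parametric rate.
- *$\chi$ is any measurable function with values $\pm1/2$.* No function correlated with $\chi$ can be learned.

To verify the last claim, give $\chi$ independent random signs on $L$ equal cells. Let $v$ be computed from $n$ transitions, with $\|v\|_\mu\le1$. The visited cells contribute at most $\sqrt{n/L}$ to $\langle v,\chi\rangle_\mu$. The other cells contribute a centered variable with variance at most $1/L$. Both contributions vanish as $L\to\infty$. Theorem 2 then shows that $\theta$ cannot be estimated consistently, uniformly over this model.

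The three models have the same coverage, and each is easy when $P$ is known. They differ in whether something correlated with $\chi$ can be learned. We show that this distinction decides the general case.

## 4 Policy Learning in Batch RL

### 4.1 Off-policy Evaluation with Learned Instruments

The errors that matter at accuracy $\epsilon>0$ form the set

$$
\mathcal D_\epsilon=\{f\in\mathcal H:\ \|f\|\le1,\ \langle f,b\rangle\ge\epsilon\}.
$$

**Definition 1.** A function $v:\mathcal Z\to\mathbb R$ is an *$n$-instrument* for $f$ under $(\mu,P)$ if

$$
\|v\|_\mu\le1\qquad\text{and}\qquad|\langle v,g_f\rangle_\mu|\ge n^{-1/2}.
$$

An *$n$-learner* for $f$ is a measurable, possibly randomized rule that maps $n$ independent copies of $(Z,S')$ to a function $v$. For every $(\mu,P)\in\mathcal P$, its output must be an $n$-instrument for $f$ with probability at least $1/2$.

The *instrument complexity* $\mathsf I(\epsilon)=\mathsf I(\epsilon;\pi,\mathcal P)$ is the least $n\ge1$ such that every $f\in\mathcal D_\epsilon$ has an $n$-learner.

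Each $f$ may have its own learner. No uniform convergence over $f$ is required, and $v$ need not approximate $g_f$.

Any function $v\in L^2(\mu)$ gives a valid moment condition $\mathbb E[v(Z)(R-\langle Q^\pi,\psi\rangle)]=0$. IRON adds such conditions one at a time, each aimed at the error that currently matters most for the value. To keep the procedure measurable, we fix a countable dense subset of $\mathcal D_\epsilon$ and an $n$-learner for each of its elements.

**Algorithm 1 (IRON).** The inputs are $\epsilon$, $n$, a batch size $m$ and a number of rounds $T$. Set $M_0=I$, and write $\varphi_j=\langle b,M_j^{-1}b\rangle$. For $j=1,\dots,T$:

1. If $\varphi_{j-1}\le\epsilon^2$, set $x_j=0$ and $y_j=0$ and go to step 5.
2. Put $f_j=\epsilon M_{j-1}^{-1}b/\varphi_{j-1}$. Let $f_j'$ be the first element of the dense subset within distance $1/(8\sqrt n)$ of $f_j$.
3. Run the learner for $f_j'$ on $n$ fresh transitions, and call its output $v_j$.
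4. On $m$ further fresh transitions, compute
$$
s_j^2=\frac1m\sum_i v_j(Z_i)^2,\qquad x_j=\frac1{ms_j}\sum_i v_j(Z_i)\psi_i,\qquad y_j=\frac1{ms_j}\sum_i v_j(Z_i)R_i .
$$
If $s_j=0$, set $x_j=0$ and $y_j=0$.
5. Set $M_j=M_{j-1}+(n/T)\,x_j\otimes x_j$.

Let $\widehat Q$ minimize

$$
\mathcal L(Q)=\|Q\|^2+\frac nT\sum_{j=1}^T\big(y_j-\langle x_j,Q\rangle\big)^2 .
$$

Return the estimate $\widehat J=\langle\widehat Q,b\rangle$ and the half-width $\widehat r=B\sqrt{2\varphi_T}$.

Since $M_{j-1}\succeq I$, step 2 gives $\|f_j\|^2\le\epsilon^2/\varphi_{j-1}\le1$ and $\langle f_j,b\rangle=\epsilon$. Hence $f_j\in\mathcal D_\epsilon$, as required.

**Lemma 1.** If $\mathcal L(Q^\pi)\le2B^2$, then $|\widehat J-J(\pi)|\le\widehat r$.

*Proof.* For $e=Q^\pi-\widehat Q$ we have $\langle e,M_Te\rangle=\mathcal L(Q^\pi)-\mathcal L(\widehat Q)\le2B^2$. By Cauchy–Schwarz, $\langle e,b\rangle^2\le2B^2\varphi_T$. ∎

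### 4.2 Policy Optimization and Adaptation

Consider a list of $K$ triples $(\pi_\kappa,\mathcal P_\kappa,\epsilon_\kappa)$ with $\mathsf I(\epsilon_\kappa;\pi_\kappa,\mathcal P_\kappa)\le n$. Here $\mathcal P_\kappa$ is a tentative assumption, for example that $\pi_\kappa$ is well covered. A policy may appear several times with different assumptions, and any of the assumptions may be false.

We run Algorithm 1 for every triple on the same data. We then output the pessimistic choice

$$
\widehat\pi=\pi_{\widehat\kappa},\qquad \widehat\kappa\in\arg\max_{\kappa\le K}\ (\widehat J_\kappa-\widehat r_\kappa). \tag{2}
$$

## 5 Theoretical Results

### 5.1 Technical Assumptions

The upper bounds need only Assumptions 1 and 2. Necessity uses one more.

**Assumption 3.** There are $\alpha\in(0,1]$ and a Markov kernel $\lambda$ such that $P(\cdot\mid z)\ge\alpha\lambda(\cdot\mid z)$ for all $z$ and all $(\mu,P)\in\mathcal P$.

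This holds for a uniformly bounded drift with fixed nondegenerate Gaussian noise, for transition densities bounded below on a cube, and for processes with random termination. When $\lambda$ does not depend on $z$, it is Doeblin's condition. It imposes no relation between $\lambda$ and $\mu$, so it is not a coverage condition. We write

$$
B_0=\min\{B,\ \alpha R_{\max}/4\}.
$$

The kernel enters the upper bound through one quantity. Let $\tau_d$ be the infimum, over subspaces $E\subset\mathcal H$ of dimension at most $d$, of $\sup_z\operatorname{dist}(\phi(z),E)^2$. Define

$$
\Gamma_n=1+\min_{d\ge0}\big\{d\log(1+4n)+2\sqrt{n\tau_d}\big\}.
$$

Taking $d=0$ gives $\Gamma_n\le1+2\sqrt n$ for every kernel. For a Gaussian kernel on a bounded subset of $\mathbb R^p$, Taylor expansion shows that $\tau_d$ decays exponentially in $d^{1/p}$. In that case $\Gamma_n=O(\log^{p+1}n)$.

### 5.2 Regret Bounds

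**Theorem 1 (Sufficiency).** Suppose Assumptions 1 and 2 hold. For $\delta\in(0,1)$, take

$$
m=\big\lceil256\,n\,(1+R_{\max}/B)^2\big\rceil,\qquad T=\big\lceil32\,(\Gamma_n+\log(2K/\delta))\big\rceil .
$$

The procedure of Section 4.2 uses at most $T(n+m)$ transitions. With probability at least $1-\delta$, the following hold.

(a) For every $\kappa$, whether or not $(\mu,P)\in\mathcal P_\kappa$, we have $|\widehat J_\kappa-J(\pi_\kappa)|\le\widehat r_\kappa$.

(b) For every $\kappa$ with $(\mu,P)\in\mathcal P_\kappa$,

$$
\widehat r_\kappa\le32B\epsilon_\kappa\qquad\text{and}\qquad J(\pi_\kappa)-J(\widehat\pi)\le64B\epsilon_\kappa .
$$

Thus the regret against the best listed policy is controlled as soon as one listed assumption about that policy is true. The term $\log K$ is added to $\Gamma_n$ and does not multiply it.

### 5.3 Necessity and Optimality

**Theorem 2 (Necessity).** For every model satisfying Assumption 3 and every $\epsilon>0$,

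$$
\mathsf I(\epsilon)\le10^5\,\mathsf N(B_0\epsilon/3).
$$

Likewise, $\mathsf I(\epsilon)\le10^5N$ if some rule based on $N$ transitions chooses between $\pi$ and a sure payoff of $B_0\epsilon/2$ with regret below $B_0\epsilon/2$, with probability at least $2/3$ on every instance.

Combining this with Theorem 1 for $K=1$ and $\delta=1/3$ gives the precise form of (1).

**Corollary 1 (Characterization).** Under Assumption 3, with $n=\mathsf I(\eta/(32B))$,

$$
10^{-5}\,\mathsf I(3\eta/B_0)\ \le\ \mathsf N(\eta)\ \le\ C\,(1+R_{\max}/B)^2\,n\,\Gamma_n,
$$

and $n\Gamma_n\le3n^{3/2}$. In particular:

- $\mathsf N(\eta)$ is finite for all $\eta>0$ if and only if $\mathsf I(\epsilon)$ is finite for all $\epsilon>0$.
- One grows polynomially in the inverse accuracy if and only if the other does.
- For a Gaussian kernel on a bounded subset of $\mathbb R^p$, the two have the same polynomial exponent.

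The next consequence does not mention instruments. It follows from Theorems 1 and 2 with $n=10^5N$ and $\epsilon_\kappa=3\eta/B_0$.

**Corollary 2 (From estimation to certification).** Let $\mathcal P_1,\dots,\mathcal P_K$ each satisfy Assumption 3 with the same $\alpha$. Suppose that for each $\kappa$, some estimator evaluates $\pi_\kappa$ to accuracy $\eta$ from $N$ transitions, with probability at least $2/3$ on every instance of $\mathcal P_\kappa$. Then

$$
C\,(1+R_{\max}/B)^2\,N\big(\sqrt N+\log(K/\delta)\big)
$$

transitions give intervals and a policy $\widehat\pi$ with the following properties. Under Assumptions 1 and 2 alone, with probability at least $1-\delta$:

- Every interval contains its value $J(\pi_\kappa)$.
- Whenever $(\mu,P)\in\mathcal P_\kappa$, the half-width is at most $96(B/B_0)\eta$ and $J(\pi_\kappa)-J(\widehat\pi)\le192(B/B_0)\eta$.

**Remark 1.** Assumption 3 cannot be removed from Theorem 2. In Section 3, let $\chi$ range over all functions with values $\pm1$, so that the observed transitions are deterministic. The argument given there shows that no instrument can be learned. Yet the average of $-R_i\phi(S_i')/\gamma$ estimates $\theta$ at the parametric rate.

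One might expect the hardest single direction to determine the sample complexity up to constants, as it does for linear functionals in Donoho and Liu (1991). This fails when the dynamics are unknown.

**Theorem 3 (The exponent $3/2$ is optimal).** Let $\gamma=1/2$ and $B=R_{\max}=1$. For every integer $d\ge32$, there are a finite state space, a kernel, and a model satisfying Assumption 3 with $\alpha=1/2$, such that

$$
\mathsf I(\epsilon)\le C\epsilon^{-2}d^2\log^5d\quad\text{for all }\epsilon\in(0,1],\qquad\text{while}\qquad\mathsf N(1/3)>d^3 .
$$

### 5.4 A Covering Criterion

The criterion also has a form that involves no data. Let $p(f,n)$ be the supremum, over random functions $v$ drawn without data, of

$$
\inf_{(\mu,P)\in\mathcal P}\Pr\{v\text{ is an $n$-instrument for $f$ under }(\mu,P)\}.
$$

Thus $1/p(f,n)$ is a fractional covering number of the model. If a list of $L$ functions always contains an $n$-instrument, then $1/p(f,n)\le L$. For $0<\epsilon\le\|b\|$, put

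$$
\mathsf C(\epsilon)=\sup_{f\in\mathcal D_\epsilon}\ \inf_{n\ge1}\ n\log\frac{e}{p(f,n)} .
$$

**Theorem 4.** Every model satisfies $\mathsf I(\epsilon)\le C\,\mathsf C(\epsilon)$. If some probability measure $\Lambda$ on $\mathcal Z\times\mathcal S$ satisfies $\mathrm{KL}(\mu\otimes P\,\|\,\Lambda)\le\beta$ throughout $\mathcal P$, then also

$$
\mathsf C(\epsilon)\le(3+2\beta)\,\mathsf I(\epsilon)^2 .
$$

One may take $\beta$ to be the logarithm of a bound on the density with respect to $\Lambda$, or $\beta=\log(|\mathcal S|^2|\mathcal A|)$ on finite spaces. With Corollary 1, this says that every polynomially learnable model of this kind has, for each direction $f$, a fractional cover by instruments with polynomial entropy.

**Remark 2.** Familiar assumptions are different ways to bound $\mathsf C$. Let $\Delta$ be the infimum of $\|g_f\|_\mu$ over $\mathcal D_\epsilon$ and $\mathcal P$.

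(i) *A weight class.* Let $\mathcal W$ be a finite class of functions bounded by $W$. Suppose that for each $(\mu,P)$, some $w\in\mathcal W$ satisfies $\|b-\mathbb E[w(Z)\psi]\|\le\epsilon/2$. Then $\langle w,g_f\rangle_\mu\ge\epsilon/2$ on $\mathcal D_\epsilon$, so $\mathsf C\le\lceil4W^2/\epsilon^2\rceil\log(e|\mathcal W|)$. A realizable occupancy ratio, divided by $1-\gamma$, is a special case.

(ii) *A residual class.* Suppose each $g_f$ is uniformly within $\Delta/3$ of one of $L$ fixed functions $h$. Then $\langle h,g_f\rangle_\mu\ge\|h\|_\mu\Delta/3$. Guessing $\|h\|_\mu$ within a factor of two gives $\mathsf C\le C\Delta^{-2}\log(eL\log(8/\Delta))$. Bellman completeness with an entropy bound, as in STEEL, is of this type.

(iii) *Convexity.* Suppose $\mu$ is fixed and the transition kernels form a convex set. For fixed $f$, normalize the element of least norm in the closure of the set of possible residuals. This single instrument gives $\mathsf C\le\lceil\Delta^{-2}\rceil$.

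For any one of these models, a specialized analysis may give a faster rate than Theorem 1.

## 6 Conclusion

Under a common-noise condition, an assumption on the dynamics makes batch RL possible under singularity exactly when it makes weak instruments learnable. The same criterion governs evaluation, certification and competition with a given policy. It determines the sample complexity up to an exponent of $3/2$, which is optimal.

Our results concern independent transitions and finite lists of policies. They are statistical: the learner extracted in Theorem 2 need not be computationally efficient. Two questions remain open. One is to find a criterion for models without a common noise component. The other is whether some equally simple quantity determines $\mathsf N$ up to constants for every kernel.

## Appendix A: Relation to Existing Work

**Singularity.** For contextual bandits, Mou et al. (2023) characterize the risk of kernel-based evaluation without overlap by a modulus of continuity. That problem has no unknown transition operator. Haußmann et al. (2026) obtain matching exponents for deterministic policies under Bellman completeness and a lower bound on the data density. We assume neither condition, and ask which conditions can replace them.

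**Sufficient conditions and barriers.** Alternatives to completeness include models for occupancy ratios (Uehara et al., 2020; van der Laan and Kallus, 2026) and bounded transition densities together with action coverage (Xie and Jiang, 2021). Zanette (2021), Foster et al. (2022) and Jia et al. (2024) prove lower bounds under realizability. The hidden signs in our examples follow the planted-subset idea of Foster et al.

Perdomo et al. (2023) characterize when a class of linear estimators succeeds. Amortila et al. (2026) identify the coverage parameter of least-squares temporal difference learning. Theorem 2 applies to all estimators.

**Methods.** The instrumental-variable view of the Bellman equation goes back to Bradtke and Barto (1996). Zanette and Wainwright (2022) build confidence sets from a prescribed class of test functions, and Lewis and Syrgkanis (2018) select moments adversarially. Algorithm 1 is a form of boosting (Schapire, 1990). Its analysis uses the elliptical potential argument (Abbasi-Yadkori et al., 2011), and $\Gamma_n$ is related to the critical information gain of Du et al. (2021).

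Building estimators from tests is classical (Le Cam, 1973). So is turning a distinguisher into a predictor (Yao, 1982; Vadhan, 2017; Kothari and Livni, 2018). The difficulty here is that the predictor may see neither the rewards nor the next state at the point where it is evaluated. We resolve it with a signed simulation, suggested by $\chi^2$ comparisons of channels (Makur and Polyanskiy, 2018). Fractional covering numbers were used to characterize bandit learnability by F. Chen et al. (2024).

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Fix one triple and drop its index. Put $\bar B=B+R_{\max}$.

**Step 1: validity.** Let $e_j=y_j-\langle x_j,Q^\pi\rangle$. Unless $x_j$ and $y_j$ were set to zero,

$$
e_j=\frac1{ms_j}\sum_iv_j(Z_i)\,\xi_i,\qquad \xi_i=R_i-\langle Q^\pi,\psi_i\rangle .
$$

Condition on the past, on $v_j$, and on the $Z_i$ in this batch. The $\xi_i$ are then independent and centered, and each lies in an interval of length $2\bar B$. So $e_j$ is sub-Gaussian with variance proxy $\bar B^2/m$, which gives

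$$
\mathbb E\big[\exp\{me_j^2/(4\bar B^2)\}\mid\text{past}\big]\le\sqrt2 .
$$

By Markov's inequality, $\sum_je_j^2\le4\bar B^2T/m$ except with probability $2^{T/2}e^{-T}\le e^{-T/2}$. On this event $\mathcal L(Q^\pi)\le B^2+4\bar B^2n/m\le2B^2$, and Lemma 1 applies. This step used no property of the learners.

**Step 2: good rounds.** Now suppose $(\mu,P)\in\mathcal P$. Define $G:\mathcal H\to L^2(\mu)$ by $Gf=g_f$, so that $G^*v=\mathbb E[v(Z)\psi]$. Call round $j$ *active* if $\varphi_{j-1}>\epsilon^2$. In an active round, put $\bar x_j=m^{-1}\sum_iv_j(Z_i)\psi_i$. Call the round *good* if

$$
v_j\text{ is an $n$-instrument for }f_j',\qquad s_j\le2,\qquad\|\bar x_j-G^*v_j\|\le\frac1{4\sqrt n}.
$$

Given the past, the first condition holds with probability at least $1/2$. When it holds, $\mathbb Es_j^2\le1$ and $\mathbb E\|\bar x_j-G^*v_j\|^2\le4/m$. Each of the other two conditions then fails with probability at most $1/4$. So an active round is good with conditional probability at least $1/4$.

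By the Azuma–Hoeffding inequality, except with probability $e^{-T/32}$, at least $T/8$ rounds are good or inactive. If some round is inactive, then $\varphi_T\le\epsilon^2$ and the width bound holds. We may therefore assume that at least $T/8$ rounds are good.

In a good round, put $c_j=\bar x_j/2$. Since $\|G^*v_j\|\le2$ and $\|f_j-f_j'\|\le1/(8\sqrt n)$,

$$
x_j\otimes x_j\succeq c_j\otimes c_j,\qquad|\langle c_j,f_j\rangle|\ge\frac12\cdot\frac{1-\frac14-\frac14}{\sqrt n}=\frac1{4\sqrt n}. \tag{3}
$$

Define

$$
\widetilde M_j=I+\frac nT\sum_{l\le j,\ l\text{ good}}c_l\otimes c_l\preceq M_j,\qquad \ell_j=\frac nT\langle c_j,\widetilde M_{j-1}^{-1}c_j\rangle .
$$

**Step 3: few good rounds have $\ell_j>1$.** We claim that $\log\det\widetilde M_T\le\Gamma_n$. Let $E$ be an orthogonal projection of rank at most $d$, and put $\tau=\sup_z\|(I-E)\phi(z)\|^2$. Decompose

$$
\bar x_j=EG^*v_j+(I-E)G^*v_j+(\bar x_j-G^*v_j).
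$$

Let $X_1,X_2,X_3$ be $n/T$ times the sums, over good rounds, of the outer squares of these three terms. The outer square of a sum of three vectors is at most three times the sum of their outer squares. Since $c_j=\bar x_j/2$, we get $\widetilde M_T\preceq I+X_1+X_2+X_3$.

The map $X\mapsto\log\det(I+X)$ is monotone and subadditive on positive operators of finite rank, so we can bound the three contributions separately.

- $X_1$ has rank at most $d$ and norm at most $4n$. It contributes at most $d\log(1+4n)$.
- $X_3$ has trace at most $1/16$. It contributes at most $1/16$.
- $X_2=nFF^*$ with $F=(I-E)G^*V$, where $V$ has the columns $v_j/\sqrt T$ for good $j$.

For the last term, $\|V\|_{\rm HS}\le1$ and

$$
\|(I-E)G^*\|_{\rm HS}^2=\mathbb E\big\|(I-E)\,\mathbb E[\psi\mid Z]\big\|^2\le4\tau .
$$

Hence the singular values of $F$ sum to at most $2\sqrt\tau$. Since $\log(1+t^2)\le t$ for $t\ge0$, the term $X_2$ contributes at most $2\sqrt{n\tau}$. Optimizing over $E$ and $d$ proves the claim.

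Now $\det\widetilde M_T=\prod_{j\text{ good}}(1+\ell_j)$. So at most $\Gamma_n/\log2\le T/16$ good rounds have $\ell_j>1$.

**Step 4: the width.** At least $T/16$ good rounds have $\ell_j\le1$. In each of them, (3) and the Sherman–Morrison formula give

$$
\varphi_{j-1}-\varphi_j\ \ge\ \frac{(n/T)\,\langle c_j,M_{j-1}^{-1}b\rangle^2}{1+\ell_j}\ \ge\ \frac{\varphi_{j-1}^2}{32T\epsilon^2},
$$

because $M_{j-1}^{-1}b=\varphi_{j-1}f_j/\epsilon$. Thus $1/\varphi_j-1/\varphi_{j-1}\ge1/(32T\epsilon^2)$. The sequence $\varphi_j$ never increases, so $\varphi_T\le512\epsilon^2$ and $\widehat r\le32B\epsilon$.

**Step 5: the regret.** The total failure probability over the list is at most $K(e^{-T/2}+e^{-T/32})\le\delta$. Outside the failure event, (2) gives

$$
J(\widehat\pi)\ge\widehat J_{\widehat\kappa}-\widehat r_{\widehat\kappa}\ge\widehat J_\kappa-\widehat r_\kappa\ge J(\pi_\kappa)-2\widehat r_\kappa .
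$$

This completes the proof. ∎

### B.2 Proof of Theorem 2

Fix $f\in\mathcal D_\epsilon$. Let $N<\infty$ be the sample size of the given estimator or decision rule, and put $\theta=B_0/R_{\max}\le\alpha/4$. We construct a learner that does not depend on $(\mu,P)$, and analyze it at an arbitrary $(\mu,P)\in\mathcal P$.

**Step 1: a test.** Let $R=R_{\max}U$ with $U\in\{\pm1\}$. Consider two laws of $(Z,S',U)$:

$$
\begin{aligned}
W_0(dz,ds',u)&=\tfrac12\,\mu(dz)\,P(ds'\mid z),\\
W(dz,ds',u)&=\tfrac12\,\mu(dz)\,\{P(ds'\mid z)+u\,\theta g_f(z)\,\lambda(ds'\mid z)\}.
\end{aligned}
$$

The displayed conditional laws are defined at every $z$. Since $|\theta g_f|\le\alpha/2$, Assumption 3 shows that $W$ is a probability law and that $W\ge W_0/2$.

Both laws have transition kernel $P$. Their mean rewards are $0$ and $B_0g_f$, so their $Q$-functions are $0$ and $B_0f$. Their values are therefore $0$ and at least $B_0\epsilon$.

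Threshold the estimator at $B_0\epsilon/2$, or use the decision rule, and average over any internal randomness. This gives a function $\Psi\in[0,1]$ of $N$ observations with

$$
\mathbb E_{W_0}\Psi\le1/3,\qquad\mathbb E_W\Psi\ge2/3 .
$$

Write $X_i=(Z_i,S_i')$ and $X=(X_1,\dots,X_N)$. The law of $X$ is the same under $W_0$ and $W$.

**Step 2: from the test to bounded weights.** Let $\Psi_i$ be the average of $\Psi$ over uniform signs $U_{i+1},\dots,U_N$. Then $\Psi_i-\Psi_{i-1}=d_iU_i$, where $d_i$ is a function of $(X,U_1,\dots,U_{i-1})$ and $|d_i|\le1/2$. Put

$$
V_i=\sum_{l\le i}d_l^2,\qquad\Phi_i=V_i+1-(1-\Psi_i)^2 .
$$

Expanding the square gives $\Phi_i-\Phi_{i-1}=2(1-\Psi_{i-1})d_iU_i$.

Let $\iota$ be the first $i$ with $V_i\ge1$, or $N$ if there is none. Define

$$
h_i=2(1-\Psi_{i-1})\,d_i\,\mathbf 1\{V_{i-1}<1\},\qquad H=\sum_{i=1}^Nh_iU_i=\Phi_\iota-\Phi_0 .
$$

The weight $h_i$ does not depend on $U_i$. Since $V_\iota\le5/4$, we have $\sum_ih_i^2\le5$ and $-1\le H\le9/4$.

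Also $\Phi_\iota\ge\Psi$: either $V_\iota\ge1$, or $\iota=N$ and $1-(1-\Psi)^2\ge\Psi$. The variable $\Psi_0$ depends only on $X$, so $\mathbb E_W\Psi_0\le1/3$. Jensen's inequality then gives $\mathbb E_W\Phi_0\le5/9$. In summary,

$$
\mathbb E_WH\ge\tfrac19,\qquad\operatorname{Var}_WH\le3,\qquad\sum_ih_i^2\le5 . \tag{4}
$$

**Step 3: from weights to a function.** Let $h_i[z,t]$ be $h_i$ with $X_i$ replaced by $(z,t)$, and put

$$
w(z)=\sum_{i=1}^N\int h_i[z,t]\,\lambda(dt\mid z).
$$

By Cauchy–Schwarz and the bound $\lambda\le P/\alpha$,

$$
\mathbb E_W\|w\|_\mu^2\le\frac N\alpha\,\mathbb E_W\sum_ih_i^2\le\frac{5N}\alpha . \tag{5}
$$

Let $\mathbb E_i$ integrate out observation $i$ under $W$, and put $\zeta_i=h_iU_i$. The definition of $W$ gives

$$
Y:=\theta\langle w,g_f\rangle_\mu=\sum_i\mathbb E_i\zeta_i=H-\sum_i(\zeta_i-\mathbb E_i\zeta_i).
$$

In particular, $\mathbb E_WY\ge1/9$.

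For a function $F$ of the $N$ observations, write $F=\sum_{A\subseteq[N]}F_A$ for its orthogonal Hoeffding decomposition under $W^{\otimes N}$. The operator $I-\mathbb E_i$ keeps exactly the components with $i\in A$. Hence

$$
Y_A=H_A-\sum_{i\in A}(\zeta_i)_A . \tag{6}
$$

The function $w$ still uses rewards, and we have no bound on the variance of $Y$. The next step resolves both points.

**Step 4: signed simulation.** Write a bounded function of one observation as $F=F_0(z,s')+uF_1(z,s')$. Define a function of one reward-free transition by

$$
(\mathsf KF)(z,s')=F_0(z,s')+\theta D_f(z,s')\int F_1(z,t)\,\lambda(dt\mid z).
$$

This operator does not depend on $(\mu,P)$, and it fixes constants. Because $\mathbb E[D_f\mid Z]=g_f(Z)$, it satisfies $\mathbb E_{\mu\otimes P}\mathsf KF=\mathbb E_WF$.

Let $\|\cdot\|_2$ denote the norm of $L^2(\mu\otimes P)$. From $|\theta D_f|\le\alpha/2$, $\lambda\le P/\alpha$ and $W\ge W_0/2$, we obtain

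$$
\|\mathsf KF\|_2^2\le\Big(\|F_0\|_2+\tfrac{\sqrt\alpha}2\|F_1\|_2\Big)^2\le\tfrac54\,\mathbb E_{W_0}F^2\le3\,\mathbb E_WF^2 .
$$

Let $q=10^5$ and $\rho=3/q$. Let $\bar{\mathsf K}F$ be the average of $\mathsf KF$ over a block of $q$ independent transitions. Then $\bar{\mathsf K}$ fixes constants. It maps centered functions to centered functions, and multiplies their squared norms by at most $\rho$.

Apply $\bar{\mathsf K}$ in each of the $N$ coordinates, using $N$ disjoint blocks, and call the resulting operator $\mathcal K$. It maps the Hoeffding component indexed by $A$ to a component indexed by the same set of blocks. The norm of a tensor product of Hilbert space operators is the product of their norms, so the squared norm of this component is multiplied by at most $\rho^{|A|}$. Thus $\mathcal K$ preserves means and is an $L^2$ contraction.

**Step 5: the learner.** Put $\widetilde v(z)=\mathcal K[w(z)]$. This is computed from $qN$ reward-free transitions. Since $\mathcal K$ integrates against a bounded signed kernel, Fubini's theorem gives $\theta\langle\widetilde v,g_f\rangle_\mu=\mathcal KY$.

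By (4), (6) and the inequality $a\rho^a\le\rho$ for integers $a\ge1$,

$$
\operatorname{Var}(\mathcal KY)\le2\sum_{A\ne\emptyset}\rho^{|A|}\Big(\mathbb E_WH_A^2+|A|\sum_{i\in A}\mathbb E_W(\zeta_i)_A^2\Big)\le2\rho\,(3+5)=16\rho .
$$

Chebyshev's inequality gives $\Pr(\mathcal KY<1/18)\le16\cdot324\,\rho<1/4$. By (5), the contraction property and Markov's inequality, $\Pr(\|\widetilde v\|_\mu^2>20N/\alpha)\le1/4$.

Set $v=\widetilde v\sqrt{\alpha/(20N)}$. With probability at least $1/2$,

$$
\|v\|_\mu\le1,\qquad\langle v,g_f\rangle_\mu\ge\frac1{18\theta}\sqrt{\frac\alpha{20N}}\ge\frac1{\sqrt{405N}} .
$$

So this rule is a $10^5N$-learner for $f$. ∎

### B.3 Proof of Theorem 3

**The model.** Put

$$
h=\lceil\log_2d\rceil+4,\qquad t=(dh)^{-1/2},\qquad L=16d^6 .
$$

A *cell* is a pair $c=(i,l)\in[d]\times\mathbb Z_h$. The $h$ cells with the same $i$ form a *group*. Let $\mathcal H$ be the Euclidean space with orthonormal basis consisting of $e_0$ and the $e_{i,l}$. There is one action, and the states are:

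- data states $(c,x)$ with $x\in[L]$;
- hint states $(c,\chi)$ with $\chi\in\{\pm1\}^L$;
- a terminal state $\dagger$;
- signed states $\pm e$, one pair for each basis vector $e$.

The signed state $\pm e$ has feature $\pm e$, and all other states have feature $0$. The process starts at $+e_0$, so $b=e_0$. The distribution $\mu$ is uniform on the data states.

The unknown parameters are a sign $\sigma_c$ and a vector $\chi_c\in\{\pm1\}^L$ for each cell. Put

$$
a_{i,l}=e_{i,l}-\sigma_{i,l}\,e_{i,l+1}+t\,\mathbf 1\{l=0\}\,e_0,\qquad\bar\sigma_i=\prod_l\sigma_{i,l}.
$$

The model consists of all parameters for which at least $d/4$ groups have $\bar\sigma_i=1$.

From a data state $(c,x)$ with $c=(i,l)$, the move is of one of the following types.

- With probability $d^{-2}$, go to the hint state $(c,\chi_c)$.
- For each $e\in\{e_0,e_{i,l},e_{i,l+1}\}$, with probability $1/8$ select $e$. Then go to $\pm e$ with probability $(1\pm\chi_c(x)\langle a_c,e\rangle)/2$.
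- With the remaining probability $p_\dagger=5/8-d^{-2}\ge1/2$, go to $\dagger$.

All other states move to $\dagger$. Assumption 3 holds with $\alpha=1/2$, and

$$
g_f(c,x)=-\tfrac1{16}\,\chi_c(x)\,\langle a_c,f\rangle . \tag{7}
$$

**Instruments are easy to learn.** Let $f\in\mathcal D_\epsilon$. If $\bar\sigma_i=1$, the recursion $u_0=1$, $u_{l+1}=u_l\sigma_{i,l}$ is consistent around $\mathbb Z_h$, and $\sum_lu_la_{i,l}=te_0$. Some cell of this group therefore has $|\langle a_c,f\rangle|\ge t\epsilon/h$. Call such a cell *useful*. At least a fraction $1/(4h)$ of the cells are useful.

Among $64hd^2$ transitions there are at least $8h$ hints with probability at least $7/8$, by Markov's inequality for the waiting time. The first $8h$ hints in an unending sample include a useful cell with probability at least $1-e^{-2}$.

For each distinct cell $c$ among these hints, draw $\omega_c$ uniformly from $[-1,1]$ and set

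$$
v(c,x)=\sqrt{d/8}\ \omega_c\,\chi_c(x).
$$

Set $v=0$ elsewhere, so that $\|v\|_\mu\le1$. If a useful cell is included, conditioning on the other coefficients shows that $|\sum_c\omega_c\langle a_c,f\rangle|\ge t\epsilon/(8h)$ with probability at least $7/8$.

The three failure probabilities sum to less than $1/2$. Outside these failures, (7) gives

$$
\langle v,g_f\rangle_\mu^2\ge\frac d8\Big(\frac1{16dh}\cdot\frac{t\epsilon}{8h}\Big)^2=\frac{\epsilon^2}{2^{17}d^2h^5}.
$$

This proves the bound on $\mathsf I(\epsilon)$.

**Evaluation is hard.** Define $f^*=e_0+\sum_{i,l}q_{i,l}e_{i,l}$ as follows. If $\bar\sigma_i=1$, set $q_{i,l}=0$ for all $l$. If $\bar\sigma_i=-1$, set $q_{i,0}=-t$ and $q_{i,l}=\sigma_{i,l}q_{i,l+1}$ for $l=h-1,\dots,1$. In the second case $\sigma_{i,0}q_{i,1}=t$. Hence

$$
\|f^*\|^2\le2,\qquad\langle a_{i,l},f^*\rangle=t\,\bar\sigma_i\,\mathbf 1\{l=0\}. \tag{8}
$$

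For $\theta\in\{\pm1\}$, let $Q=\theta f^*/2$. At data states, give the reward $g_Q(Z)\mathbf 1\{S'=\dagger\}/p_\dagger$. At all other states, give the reward $Q(Z)$. Then $|R|\le1$, $Q^\pi=Q$, $\|Q\|\le1$ and $J(\pi)=\theta/2$.

Draw all $\sigma_c$ and $\chi_c(x)$ independently and uniformly. By Hoeffding's inequality, the parameters lie in the model with probability at least $1-e^{-d/8}$. Observe $N=d^3$ transitions.

Let $\mathcal E$ be the event that no data state is sampled twice and every group has a cell that produced no hint. A union bound gives

$$
\Pr(\mathcal E^c)\le\frac{N^2}L+d\Big(\frac{Nd^{-2}}{dh}\Big)^h\le\frac1{16}+d\,2^{-h}\le\frac18 .
$$

Condition on the sampled data states and the types of all moves, including the selected basis vectors. These determine $\mathcal E$, and their law does not depend on $\theta$ or on the parameters. On $\mathcal E$, choose a cell $(i,l_i)$ without a hint in each group, and make the following changes:

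1. Flip $\theta$.
2. Flip every $\sigma_{i,l_i}$.
3. Flip $\chi_{i,l_i}(x)$ at each sampled state of that cell whose move selected $e_{i,l_i+1}$.

This map preserves the uniform distribution of the parameters. It leaves every observed hint unchanged, and it preserves the conditional law of every observed signed state. It also preserves each product $\theta\bar\sigma_i$, so by (7) and (8) it preserves every observed reward.

The two mixture laws of the data, for $\theta=1$ and $\theta=-1$, therefore agree on $\mathcal E$. Their total variation distance is at most $1/8$.

If $\mathsf N(1/3)\le N$, the sign of the estimator would equal $\theta$ with probability at least $\frac23(1-e^{-d/8})$ under each mixture. The distance would then be at least $\frac43(1-e^{-4})-1>1/8$, a contradiction. ∎

### B.4 Proof of Theorem 4

**From a cover to a learner.** Fix $f\in\mathcal D_\epsilon$ and $n$ with $p=p(f,n)>0$. Draw $L=\lceil4/p\rceil$ independent functions from a distribution whose success probability is at least $p/2$ throughout the model. With probability at least $1-e^{-2}$, one of them is an $n$-instrument.

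Clip every function to $[-\sqrt n,\sqrt n]$. For an instrument $v$, clipping changes the correlation by at most

$$
2\,\mathbb E(|v|-\sqrt n)_+\le\frac{\|v\|_\mu^2}{2\sqrt n}\le\frac1{2\sqrt n}.
$$

Take $\lceil Cn\log(eL)\rceil$ transitions, with empirical mean $\widehat{\mathbb E}$. For each clipped function $v$, put $s(v)^2=1+\|v\|_\mu^2$ and $\widehat s(v)^2=1+\widehat{\mathbb E}v^2$.

The variable $vD_f$ is bounded by $2\sqrt n$ and has variance at most $4\|v\|_\mu^2$. The variable $v^2$ is bounded by $n$ and has variance at most $n\|v\|_\mu^2$. For $C$ large enough, Bernstein's inequality and a union bound show that with probability at least $3/4$, all $L$ functions satisfy

$$
\big|\widehat{\mathbb E}[vD_f]-\langle v,g_f\rangle_\mu\big|\le\frac{s(v)}{20\sqrt n},\qquad0.9\le\frac{\widehat s(v)}{s(v)}\le1.1 .
$$

Select the function $\widehat v$ that maximizes $|\widehat{\mathbb E}[vD_f]|/\widehat s(v)$. The clipped instrument has $s(v)\le\sqrt2$, so the maximum is at least $0.27/\sqrt n$. Hence

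$$
|\langle\widehat v,g_f\rangle_\mu|\,/\,\widehat s(\widehat v)\ge0.2/\sqrt n ,
$$

and $\widehat v/(2\widehat s(\widehat v))$ is a $100n$-instrument. The success probability is at least $3/4-e^{-2}>1/2$. Optimizing over $n$ for each $f$ gives $\mathsf I(\epsilon)\le C\,\mathsf C(\epsilon)$.

**From a learner to a cover.** Let $n=\mathsf I(\epsilon)<\infty$, and run the learner for $f$ on an artificial sample from $\Lambda^{\otimes n}$. Fix $(\mu,P)\in\mathcal P$. Let $p_0$ be the probability that the output is an $n$-instrument under $(\mu,P)$.

Under $(\mu\otimes P)^{\otimes n}$, the same event has probability at least $1/2$. The data processing inequality gives

$$
n\beta\ge\tfrac12\log(1/p_0)-\log2 .
$$

Thus $p(f,n)\ge e^{-2n\beta}/4$, and

$$
\mathsf C(\epsilon)\le n(1+\log4+2n\beta)\le(3+2\beta)\,n^2 .
$$

This completes the proof. ∎
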